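# A Short Proof of the FedAvg Convergence Bound for Heterogeneous Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Wang, Chen and Ji bounded the error of Federated Averaging (FedAvg) by an initialization term and a term measuring the gap between its convergence point and the global minimizer. Their setting has strongly convex quadratic local objectives, exact gradients, full participation, and a constant local learning rate below the reciprocal of the largest local curvature. We give a short, self-contained proof of their theorem with the same assumptions and constants. When every model is measured from the convergence point, the workers' offsets cancel and a round becomes multiplication by one symmetric matrix. The proof uses no matrix series, surrogate objective or fixed-point theorem, and it also yields their bound for two-stage learning rates. The ingredients are standard, and the contribution is the economy of the argument.**

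***Index Terms*—Federated Learning, Data Heterogeneity, Quadratic Objectives**

## I. Introduction

Suppose that $n$ workers jointly solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where worker $i$ holds $f_i$. We study Federated Averaging (FedAvg) [2] with exact gradients and full participation. In round $r$, each worker starts from the global model, $x_i^{r,0}=\bar x^r$, and takes $K\ge1$ steps

$$x_i^{r,\tau+1}=x_i^{r,\tau}-\gamma\nabla f_i(x_i^{r,\tau}).\tag{2}$$

The server then sets

$$\bar x^{r+1}=(1-\eta)\bar x^r+\frac{\eta}{n}\sum_{i=1}^n x_i^{r,K}.\tag{3}$$

Plain FedAvg has $\eta=1$. A general $\eta>0$ gives the version with two-stage learning rates.

For strongly convex quadratic $f_i$ and $\gamma$ below the reciprocal of the largest local curvature, plain FedAvg approaches a point $\hat x$ that may differ from the minimizer $x^*$ of $f$. The main theorem of Wang, Wang, Chen and Ji [1, Theorem 1] bounds the error after $R$ rounds in terms of $\|\bar x^0-x^*\|$ and $\|\hat x-x^*\|$. That paper outlines a derivation but prints no proofs. The outline computes an affine recursion for one round, unrolls it over $R$ rounds, and reads off $\hat x$ from the resulting closed form.

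In this work, we reverse the order. Since $\hat x$ already appears in the statement, we use it as the origin from the start. *The definition of $\hat x$ says exactly that the workers' offsets sum to zero, so there is no series to sum.* One lemma, proved in one display, then gives both inequalities of [1, Theorem 1] and the two-stage bound of [1, Theorem 2]. We use no result of [1], and nothing beyond the spectral theorem for symmetric matrices.

## II. Related Works

The limit of FedAvg on quadratics was computed in [3], [4], and its distance from $x^*$ is studied in [5], [8], [9]. The closed form of $K$ local steps is classical; see, for example, [10, Proposition 1]. A recursion without an offset appears in [11, Theorem 1] for a statistical model in which the bias vanishes.

Two lines of work are closest to ours. Charles and Konečný [5] show that a round is a gradient step on a surrogate quadratic, and our Lemma 1 is that fact written without the surrogate. Malinovsky et al. [6] and Mangold et al. [7] treat a round as a contraction, which also covers nonquadratic objectives. The finite-round bounds in [5, Corollary 1], [7, Corollary 1] and [9] measure the initial error from $\hat x$, and their bias term does not depend on $R$. They therefore differ from the bound of [1].

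Subtracting the fixed point is the textbook way to analyze a linear iteration [12], and it underlies these analyses too. We claim no new technique. We know of no shorter complete proof of the theorem, but the saving over an argument adapted from [5] or [8] is small.

## III. Motivation: The Right Origin Removes the Offset

Take $d=1$, $n=3$, $K=2$, $\gamma=\frac14$, $\eta=1$, and

$$f_1(x)=\tfrac12(x-1)^2,\qquad f_2(x)=(x+2)^2,\qquad f_3(x)=\tfrac32(x-1)^2 .$$

The global minimizer is $x^*=0$. Two local steps multiply the displacements from the local minimizers $1,-2,1$ by $\frac9{16},\frac4{16},\frac1{16}$, respectively. Averaging gives

$$\bar x^{r+1}=\tfrac7{24}\bar x^r-\tfrac1{24},\qquad\text{that is,}\qquad \bar x^{r+1}+\tfrac1{17}=\tfrac7{24}\left(\bar x^r+\tfrac1{17}\right).\tag{4}$$

In the first form, the offset accumulates into a geometric series. In the second form, which is centered at $\hat x=-\frac1{17}$, there is no offset.

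It also matters that the multiplier is positive. A contraction with factor $\beta$ could overshoot, as $x\mapsto\hat x-\beta(x-\hat x)$ does. Started at $x^*\neq\hat x$, this map has error $(1+\beta)|\hat x-x^*|$ after one step, whereas Theorem 1 below allows less than $\sqrt2\,|\hat x-x^*|$. For $\beta\ge\frac12$, a contraction estimate alone therefore cannot give the theorem. We will bound the multiplier from both sides.

## IV. Theoretical Results

### A. Convergence Analysis for Quadratic Functions

*1) Preliminaries:* Norms are Euclidean for vectors and spectral for matrices. The local objectives are

$$f_i(x)=c_i+b_i^Tx+\tfrac12x^TA_ix,\qquad A_i=A_i^T\succ0.\tag{5}$$

Thus $\nabla f_i(x)=A_i(x-x_i^*)$, where $x_i^*=-A_i^{-1}b_i$. The $A_i$ need not commute. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest eigenvalues among all the $A_i$. Fix $\gamma\in(0,1/\lambda_{\max})$ and put

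$$P_i=(I-\gamma A_i)^K,\qquad D=\frac1n\sum_{i=1}^nP_i,$$

$$\alpha=(1-\gamma\lambda_{\max})^K,\qquad \beta=(1-\gamma\lambda_{\min})^K.$$

Each $P_i$ is symmetric with eigenvalues in $[\alpha,\beta]\subset(0,1)$. Averaging the inequalities $\alpha I\preceq P_i\preceq\beta I$ gives

$$\alpha I\preceq D\preceq\beta I.\tag{6}$$

In particular, $I-D$ is invertible. The convergence point of [1] is defined by

$$\hat x=\sum_{i=1}^nW_ix_i^*,\qquad W_i=\frac1n(I-D)^{-1}(I-P_i).$$

Multiplying this definition by $n(I-D)=\sum_i(I-P_i)$ turns it into

$$\sum_{i=1}^n(I-P_i)(x_i^*-\hat x)=0.\tag{7}$$

The matrix written $D_K^R$ in [1] is our $D^R$.

*2) Convergence Analysis:* We first describe one round as seen from $\hat x$.

*Lemma 1 (The Offsets Cancel):* For the objectives (5) and $\gamma\in(0,1/\lambda_{\max})$, every round satisfies

$$\frac1n\sum_{i=1}^nx_i^{r,K}-\hat x=D(\bar x^r-\hat x).$$

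*Proof:* A step of (2) multiplies $x_i^{r,\tau}-x_i^*$ by $I-\gamma A_i$. Hence $x_i^{r,K}-x_i^*=P_i(\bar x^r-x_i^*)$, or equivalently,

$$x_i^{r,K}-\hat x=P_i(\bar x^r-\hat x)+(I-P_i)(x_i^*-\hat x).$$

Average over $i$. The last terms cancel by (7). ∎

*Theorem 1 ([1, Theorem 1]):* Run FedAvg with $\eta=1$ on the objectives (5), with $\gamma\in(0,1/\lambda_{\max})$. For all $K,R\ge1$ and every $\bar x^0$,

$$\begin{aligned}
\|\bar x^R-x^*\|^2
&\le2\|D^R\|^2\|\bar x^0-x^*\|^2+2\|I-D^R\|^2\|\hat x-x^*\|^2\\
&\le2(1-\gamma\lambda_{\min})^{2KR}\|\bar x^0-x^*\|^2+2\left(1-(1-\gamma\lambda_{\max})^{KR}\right)^2\|\hat x-x^*\|^2.
\end{aligned}\tag{8}$$

*Proof:* Lemma 1 gives $\bar x^R-\hat x=D^R(\bar x^0-\hat x)$, or equivalently,

$$\bar x^R-x^*=D^R(\bar x^0-x^*)+(I-D^R)(\hat x-x^*).\tag{9}$$

The first inequality follows from $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. By (6), the symmetric matrix $D^R$ has its eigenvalues in $[\alpha^R,\beta^R]\subset(0,1)$. Hence $\|D^R\|\le\beta^R$ and $\|I-D^R\|\le1-\alpha^R$, which gives the second. ∎

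*Remark 1 (What Has Been Removed):* Unrolling the affine recursion, as outlined in [1], requires forming the series $\sum_{r<R}D^r$, summing it, and regrouping the result into the weights $W_i$. The cancellation (7) replaces these steps. Unlike the surrogate route, the proof builds no auxiliary objective and quotes no convergence rate. Unlike the contraction route, it does not first prove that a limit exists and then identify it.

*Remark 2 (A Slightly Stronger Statement):* The proof never uses the optimality of $x^*$, so (9) holds with any $w\in\mathbb R^d$ in its place. Under the assumptions of Theorem 1, the triangle inequality then gives

$$\|\bar x^R-w\|\le\beta^R\|\bar x^0-w\|+(1-\alpha^R)\|\hat x-w\|.$$

The choice $w=x^*$ implies the final bound in (8). The choice $w=\hat x$ shows that $\bar x^R\to\hat x$.

### B. Extension to Two-Stage Learning Rates

Lemma 1 does not involve the server update, so it applies for every $\eta$. Let $\lambda_i$ be the largest eigenvalue of $A_i$, and put

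$$D_\eta=I-\eta(I-D),\qquad\bar\alpha=\frac1n\sum_{i=1}^n(1-\gamma\lambda_i)^K.$$

*Theorem 2 ([1, Theorem 2 and (24)]):* Run FedAvg on the objectives (5), with $\gamma\in(0,1/\lambda_{\max})$ and $\eta>0$. For all $K,R\ge1$ and every $\bar x^0$,

$$\|\bar x^R-x^*\|^2\le2\|D_\eta^R\|^2\|\bar x^0-x^*\|^2+2\|I-D_\eta^R\|^2\|\hat x-x^*\|^2.\tag{10}$$

If also $\eta<1/(1-\bar\alpha)$, then $\|D_\eta^R\|$ and $\|I-D_\eta^R\|$ both lie in $(0,1)$.

*Proof:* By (3) and Lemma 1, $\bar x^{r+1}-\hat x=D_\eta(\bar x^r-\hat x)$. Thus (9) holds with $D_\eta$ in place of $D$, and (10) follows as before.

Averaging $P_i\succeq(1-\gamma\lambda_i)^KI$ gives $\bar\alpha I\preceq D\preceq\beta I$. For $\eta<1/(1-\bar\alpha)$, we obtain $0\prec\eta(I-D)\prec I$. The symmetric matrices $D_\eta$, $D_\eta^R$ and $I-D_\eta^R$ therefore have all their eigenvalues in $(0,1)$. ∎

## V. Examples

We return to the instance of Section III, where $D=\frac7{24}$, $\hat x=-\frac1{17}$ and $x^*=0$.

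First, take $\bar x^0=-\frac17$ and $R=1$. By (4), $\bar x^1=-\frac1{12}$. Both terms on the right of (9) equal $-\frac1{24}$, so both sides of the first inequality in (8) equal $\frac1{144}$. Neither factor 2 in that inequality can be lowered on its own.

Second, the discussion in [1, (17)] asserts that $\|\hat x-x^*\|\le\|\frac1n\sum_ix_i^*-x^*\|$. In our instance, the left side is $\frac1{17}$ and the right side is $0$, so this assertion fails in general. Theorems 1 and 2 do not depend on it. Valid bounds on $\|\hat x-x^*\|$ can be found in [7]–[9].

## VI. Conclusion

We have proved the FedAvg bounds of [1] for strongly convex quadratic objectives under their original assumptions. The argument rests on two facts: the workers' offsets cancel at the convergence point, and averaging symmetric matrices preserves two-sided eigenvalue bounds. It relies on the gradients being exact and affine, and we make no claim for stochastic gradients or nonquadratic objectives.
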